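# The Dynamic Guard Zone Turns Toward the Wrong Samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The generalized guard-zone algorithm is meant to protect parameter estimates from mislabeled samples, and its theory treats the zone as a ball. Its published iterations show, however, that under the dynamic threshold used in the experiments the zone is an unbounded double cone whose direction is learned from the data. We ask where this cone comes to point. For two spherical normal classes with standard deviations $\sigma_1,\sigma_2$, in any dimension $N\ge2$, it is shown that every nondegenerate limit almost surely has its axis aimed at the wrong class. Whenever the proportion of wrong samples is below $\sigma_1/(\sigma_1+\sigma_2)$, the learned mean is then strictly worse than if no sample had been rejected. The same conclusion is proved without any convergence hypothesis for wide cones in every dimension, and for all cones in the plane when wrong samples are rare.

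## 1. INTRODUCTION

Pal and Pal [1] showed that mislabeling drives recursive estimates toward mixtures of the true class parameters. As a remedy they proposed [2] the generalized guard-zone algorithm (GGA) of [4], which develops an idea of Chien [3]. A sample is discarded when its distance from the current mean exceeds a threshold. Theorem 3 of [2] concludes that this improves the estimates, under a hypothesis that places the GGA limit between the truth and the unscreened limit.

The experiments of [2] use the dynamic threshold of [5], a convex combination of a lower and an upper bound. In the printed iterations this threshold is proportional to the Euclidean distance of the very sample being tested (Section 5). The size of a deviation therefore cancels, and acceptance depends only on its direction. The zone is a cone that follows the principal axes of the covariance estimate. Does it turn away from the wrong samples, or toward them?

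The present work answers this for two spherical normal classes. The cone turns toward them, and for equal variances it increases the bias whenever the correct samples are in the majority. As far as we know, this rule has not been analyzed before. The theory in [2], like later work on ellipsoidal trimming such as [6], concerns bounded zones.

One step excludes convergence to unstable equilibria. The classical theorems of Pemantle [7] and of Brandière and Duflo [8] assume a smooth mean field; see [9] for extensions. Our field need not be differentiable where an extreme eigenvalue is multiple, so we adapt their method and give the argument in full.

## 2. THE GGA WITH DYNAMIC THRESHOLD

Let $X_t\in\mathbb R^N$, $N\ge2$, be the samples carrying a given label, and let $a_t=t^{-\delta}$ with $1/2<\delta\le1$. Put $v_t=X_t-\mu_{t-1}$. Let $I_t$ be 1 if $X_t$ is accepted and 0 otherwise. The GGA updates the mean and the raw second moment by

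$$\mu_t=\mu_{t-1}+a_tI_tv_t,\qquad M_t=M_{t-1}+a_tI_t(X_tX_t'-M_{t-1}).\tag{1}$$

The covariance estimate $S_t=M_t-\mu_t\mu_t'$ then satisfies

$$S_t=S_{t-1}+a_tI_t\big((1-a_t)v_tv_t'-S_{t-1}\big).\tag{2}$$

Let $s_1\ge\dots\ge s_N>0$ be the eigenvalues of $S$, with orthonormal eigenvectors $u_i$. The Mahalanobis length $(v'S^{-1}v)^{1/2}$ lies between $|v|/\sqrt{s_1}$ and $|v|/\sqrt{s_N}$. For $\alpha\in(0,1)$, the *dynamic threshold* is their convex combination

$$\lambda=\kappa(S)|v|,\qquad \kappa(S)=(1-\alpha)s_1^{-1/2}+\alpha s_N^{-1/2}.\tag{3}$$

We have not had access to [5]. Formula (3) is reconstructed from the tables of [2] and is our definition throughout.

Thus $I_t=1$ exactly when $v_t\in K(S_{t-1})$, where, in the eigenbasis of $S$,

$$K(S)=\Big\{v:\sum_i q_iv_i^2\ge0\Big\},\qquad q_i=\kappa(S)^2-1/s_i.$$

The guard zone is $G=\mu+K(S)$.

A *state* is a pair $z=(\mu,S)$ with $S$ positive definite and not a multiple of the identity. Then $q_1>0>q_N$. A state is *regular* if no $q_i$ vanishes, that is, if its cone is nondegenerate. In the plane every state is regular.

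**LEMMA 1.** *$K(S)$ contains the circular double cone with axis $u_1$ and half-angle $\arcsin\alpha$. If $s_2=\dots=s_N=r^2s_1$, then $K(S)$ is itself circular, with half-angle $\omega$ given by*

$$\tan^2\omega=\frac{\alpha\,(\alpha+(2-\alpha)r)}{(1-\alpha)(1+\alpha+(1-\alpha)r)},\qquad \alpha^2\le\sin^2\omega\le\alpha.\tag{4}$$

*Proof.* Put $x=s_1^{-1/2}$ and $y=s_N^{-1/2}$. A unit vector in the first cone has

$$v'S^{-1}v\le(1-\alpha^2)x^2+\alpha^2y^2=\kappa^2-2\alpha(1-\alpha)x(y-x)\le\kappa^2.$$

In the circular case $\tan^2\omega=-q_1/q_N$. This gives (4), or equivalently $\sin^2\omega=(\alpha^2+\alpha(2-\alpha)r)/(1+r)$. ■

## 3. A MODEL FOR THE WRONG SAMPLES

We use the labeling model of [2] with two classes, and follow the samples labeled 1. Let us assume:

(A1) The $X_t$ are independent with density $p=\epsilon_1p_1+\epsilon_2p_2$, where $\epsilon_2=\epsilon\in(0,1)$ is the proportion of wrong samples and $\epsilon_1=1-\epsilon$.

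(A2) $p_j$ is the density of $\mathcal N(\theta_j,\sigma_j^2I)$, and $\Delta=\theta_2-\theta_1\ne0$.

(A3) The recursion starts from an arbitrary fixed state at some time $t_0\ge1$.

By (2), $z_t=(\mu_t,S_t)$ is almost surely a state for every $t\ge t_0$. Write

$$D=|\Delta|,\qquad e=\Delta/D,\qquad \tau^*=\frac{\sigma_1}{\sigma_1+\sigma_2}.$$

We leave aside the borderline case $\epsilon=\tau^*$, and let $\mathcal I$ be the open interval with endpoints $\epsilon$ and $\tau^*$.

The unscreened estimate $\bar\mu_t$, obtained with $I_t\equiv1$, converges almost surely to $\theta_1+\epsilon\Delta$ [1].

## 4. LIMITING BEHAVIOR OF THE LEARNING ALGORITHM

With $v=X-\mu$ and $K=K(S)$, the mean field of the recursion is

$$h(\mu,S)=\big(E[v\,1_K(v)],\ E[(vv'-S)1_K(v)]\big).\tag{5}$$

It is continuous on the set of states, and its zeros there are the *equilibria*. A state is *aimed* if $s_1$ is simple and $u_1=\pm e$.

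The next lemma rests on a noncentral chi-square identity familiar from shrinkage estimation [10].

**LEMMA 2.** *Let $Y\sim\mathcal N(b,\sigma^2I)$, with coordinates taken in an eigenbasis of $S$.*

*(i) For $i\neq l$,*

$$E[Y_i1_K(Y)]=f_ib_i,\qquad E[Y_iY_l1_K(Y)]=c_{il}b_ib_l.$$

*Uniformly in $S$, the coefficients $f_i,c_{il}\in(0,1]$ are continuous in $b$ and bounded away from zero for bounded $b$.*

*(ii) If $b=\pm\sigma xu_1$ with $x\ge0$, then $f_1$ equals*

$$w_S(x)=P\Big(q_1\chi_3^2(x^2)+\sum_{i>1}q_iZ_i^2\ge0\Big),$$

*where the $Z_i$ are standard normal and all the variables are independent. Both $w_S(x)$ and $P(Y\in K)$ increase strictly with $x$ and tend to 1.*

*Proof.* Let $n_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. The length $Y_i^*$ of a vector with law $\mathcal N((b_i,0,0),\sigma^2I_3)$ has density $(y/b_i)\big(n_\sigma(y-b_i)-n_\sigma(y+b_i)\big)$ for $y>0$. Hence $E[Y_i\,g(|Y_i|)]=b_iE\,g(Y_i^*)$ for bounded $g$.

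Membership in $K$ depends only on the absolute values of the coordinates. So $f_i$ and $c_{il}$ are the probabilities of $K$ after one or two coordinates are replaced by independent starred versions. Continuity is then clear, and the lower bound follows from Lemma 1.

For (ii), recall that a noncentral chi-square distribution function, at a positive argument, decreases strictly to 0 as the noncentrality grows. It remains to note that $q_1>0$ and that $\sum_{i>1}q_iZ_i^2$ is negative with positive probability. ■

We can now state the results.

**THEOREM 1.** *(i) At every equilibrium, $e$ is an eigenvector of $S$ with a simple eigenvalue, and $\mu=\theta_1+\tau\Delta$ with $0<\tau<1$.*

*(ii) At every aimed equilibrium, $\tau\in\mathcal I$. If $\epsilon<\tau^*$, a wrong sample is there strictly more likely to be accepted than a correct one.*

*(iii) A regular aimed equilibrium exists.*

*Proof.* (i) Take any eigenbasis, put $b_j=\theta_j-\mu$, and let $f_{ji},c_{jil}$ be the coefficients of Lemma 2 for class $j$. The first component of $h=0$ reads $\epsilon_1f_{1i}b_{1i}+\epsilon_2f_{2i}b_{2i}=0$. Since $b_2-b_1=\Delta$, there are $\tau_i\in(0,1)$ with

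$$b_{1i}=-\tau_i\Delta_i,\qquad b_{2i}=(1-\tau_i)\Delta_i.$$

The off-diagonal entries of the second component give

$$\big[\epsilon_1c_{1il}\tau_i\tau_l+\epsilon_2c_{2il}(1-\tau_i)(1-\tau_l)\big]\Delta_i\Delta_l=0.$$

So exactly one $\Delta_i$ is nonzero. This holds in every eigenbasis, so the corresponding eigenvalue is simple.

(ii) At an aimed state with $\mu=\theta_1+\tau\Delta$, $0\le\tau\le1$, the first component of $h$ is $\Psi_S(\tau)\Delta$, where

$$\Psi_S(\tau)=\epsilon(1-\tau)\,w_S\!\Big(\frac{(1-\tau)D}{\sigma_2}\Big)-(1-\epsilon)\tau\,w_S\!\Big(\frac{\tau D}{\sigma_1}\Big).\tag{6}$$

Call the two values of $w_S$ here $w_2$ and $w_1$. We have $\epsilon(1-\tau)-(1-\epsilon)\tau=\epsilon-\tau$, and by Lemma 2 the difference $w_2-w_1$ has the sign of $\tau^*-\tau$. Hence

$$\Psi_S>0\ \text{ on }[0,\inf\mathcal I],\qquad \Psi_S<0\ \text{ on }[\sup\mathcal I,1].\tag{7}$$

So $\tau\in\mathcal I$ at an equilibrium. If $\epsilon<\tau^*$, then $\tau<\tau^*$, and Lemma 2(ii) compares the acceptance probabilities.

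(iii) For $(\tau,r)\in[0,1]^2$ take $\mu=\theta_1+\tau\Delta$, and let $K$ be the circular cone (4) about $e$. Then $E[vv'1_K]$ has an eigenvalue $A_+$ along $e$ and an eigenvalue $A_-$ on $e^\perp$. Acceptance increases with $|v_1|$ and decreases with $|v_2|$, so within class $j$ we have $E[v_1^2\mid K]>\sigma_j^2>E[v_2^2\mid K]$. Thus $0<A_-<A_+$. By Brouwer's theorem the continuous map

$$(\tau,r)\mapsto\Big(\frac{\epsilon_2w_2}{\epsilon_1w_1+\epsilon_2w_2},\ \sqrt{A_-/A_+}\Big)$$

has a fixed point. There $S=E[vv'\mid K]$ gives the required equilibrium. ■

**THEOREM 2.** *For all parameter values, almost surely on the event that $z_t$ converges to a regular state, the limit is an aimed equilibrium.*

The next two theorems have no convergence hypothesis.

**THEOREM 3.** *Given $N,\epsilon,\theta_j,\sigma_j$, there is $\alpha_0<1$ such that the following holds for $\alpha_0<\alpha<1$. Almost surely, the principal axis of $S_t$ converges to the line spanned by $e$, and $\mu_t$ is bounded with all its limit points in $\{\theta_1+\tau\Delta:\tau\in\mathcal I\}$.*

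**THEOREM 4.** *Let $N=2$. Given $\alpha,\theta_j,\sigma_j$, for every sufficiently small $\epsilon>0$ the sequence $z_t$ converges almost surely to a nonrandom aimed equilibrium, which does not depend on the starting state. Its mean $\theta_1+\tau_\epsilon\Delta$ satisfies*

$$\lim_{\epsilon\to0}\frac{\tau_\epsilon}{\epsilon}=\frac{w_0(D/\sigma_2)}{w_0(0)}>1,\qquad w_0(0)=\frac{2\omega_0+\sin2\omega_0}{\pi}.\tag{8}$$

*Here $w_0$ is the function $w_S$ for the cone of half-angle $\omega_0$, and $(r_0,\omega_0)$ is the unique solution of (4) and*

$$r^2=\frac{2\omega-\sin2\omega}{2\omega+\sin2\omega}.\tag{9}$$

Appendix A contains two auxiliary lemmas, and Appendices B–D prove these theorems. Comparison with the limit of $\bar\mu_t$ now answers our question.

**COROLLARY.** *On the event of Theorem 2, and under the hypotheses of Theorem 3 or 4, almost surely*

$$\liminf_{t\to\infty}\big(|\mu_t-\theta_1|-|\bar\mu_t-\theta_1|\big)>0\qquad\text{if }\epsilon<\frac{\sigma_1}{\sigma_1+\sigma_2}.$$

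*If $\epsilon>\sigma_1/(\sigma_1+\sigma_2)$, the upper limit of the same difference is negative.*

REMARKS.

1. The wrong samples stretch the covariance estimate toward their own class, and the cone follows. The cone then rejects mainly near its apex, where it is narrow and where the correct samples lie.

2. The break-even proportion depends on neither $N$, $\alpha$, nor $D$. Below it, the unscreened limit lies between the truth and the GGA limit. This reverses the order assumed in condition (A13) of [2].

3. We have not proved convergence for all parameter values. Outside the ranges of Theorems 3 and 4, we do not exclude nonconvergence, or convergence to a scalar covariance or a degenerate cone. Nonspherical classes, and more than two classes, are not treated.

## 5. THE PUBLISHED IMPLEMENTATION AND NUMERICAL VALUES

### 5.1. THE THRESHOLD IN THE TABLES

Table 2 of [2] prints each sample, threshold and estimate, for $\alpha=0.8$. The estimates stay fixed during a run of rejections, so the dependence of $\lambda_t$ on the sample can be read off.

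| Table of [2] | Rows | Euclidean length of $v_t$ | Printed $\lambda_t$ | Ratio in each row |
|---|---|---|---|---|
| 2(a) | 6–9 | 1.866, 10.131, 3.906, 2.396 | 2.44, 13.25, 5.11, 3.13 | 1.31 |
| 2(c) | 7–8 | 3.792, 3.077 | 4.79, 3.88 | 1.26 |
| 2(b) | 17–20 | 5.074, 1.846, 3.417, 3.880 | 13.91, 5.05, 9.37, 10.62 | 2.74 |

This proportionality makes the zone a cone. For the first two runs, the printed moments give covariance eigenvalues of about $(1.75,0.475)$ and $(6.42,0.451)$. Formula (3) then gives $\kappa\approx1.31$ and $1.27$.

In later rows, including the third run, the proportionality persists, but neither its constant nor the printed distances agree with the printed moments. We have followed the text of [2] in using $S^{-1}$.

### 5.2. THE SIZE OF THE EFFECT

As $D\to\infty$, the factor (8) increases to $1/w_0(0)$. By (4), $w_0(0)\le4\omega_0/\pi\le2\sqrt\alpha$, so screening can multiply the bias by an arbitrarily large factor. Solving (4) and (9) gives the following approximate values.

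| $\alpha$ | $\omega_0$ | $r_0^2$ | $1/w_0(0)$ |
|---|---|---|---|
| 0.2 | 17° | 0.03 | 2.7 |
| 0.5 | 39° | 0.16 | 1.35 |
| 0.8 | 61° | 0.43 | 1.05 |

Here $r_0^2$ is the eigenvalue ratio of the learned covariance as $\epsilon\to0$. The true ratio is 1.

## APPENDIX A: TWO AUXILIARY LEMMAS

Below, $c$ and $C$ denote positive constants. The *drift* of a polynomial $U$ of the state is $\nabla U\cdot h$. If $d_t$ is its value at $z_{t-1}$, then

$$U(z_t)=U(z_{t-1})+a_td_t+n_t.\tag{A.1}$$

On bounded sets of states, $n_t$ has conditional mean and variance $O(a_t^2)$. So $\sum n_t$ converges almost surely on the event that $z_t$ is bounded. Taking $U$ linear shows that, almost surely, any state to which $z_t$ converges is an equilibrium.

**LEMMA 3.** *Let $U_t$ be bounded below, with $U_t\le U_{t-1}+a_td_t+n_t$, where $d_t$ is bounded and $\sum n_t$ converges. If $d_t\le-c$ for all large $t$ with $U_{t-1}\ge U^*$, then $\limsup U_t\le U^*$.*

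*Proof.* Since $\sum a_t=\infty$, we have $U_s<U^*$ infinitely often. If $s$ is the last such time before $t$, then $U_t\le U^*+Ca_{s+1}+\sum_{s<i\le t}n_i$. ■

**LEMMA 4.** *Let $V_t=|\mu_t|^2+\operatorname{tr}S_t$. Then $\limsup V_t\le V^*$ almost surely. The constant $V^*$ is independent of $\epsilon$, and one constant serves for all $\alpha\ge1/2$.*

*Proof.* We use only that $K(S)$ contains the cone of Lemma 1. That cone grows with $\alpha$, which gives the last assertion.

Choose the sign of $u_1$ so that $u_1'\mu\le0$. For $x=\alpha|\mu|+1/\alpha$, the zone $G$ contains the ball with center $\mu+xu_1$ and radius $\alpha x=\alpha^2|\mu|+1$. This center has norm at most $(1+\alpha^2/2)|\mu|+1/\alpha$. So $G$ contains a unit ball whose center has norm at most $\rho|\mu|+1/\alpha$, where $\rho=1-\alpha^2/2$. For class $j$ it follows that

$$-\log P_j(G)\le\frac{\rho^2|\mu|^2}{2\sigma_j^2}+C(1+|\mu|).$$

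Since $E_j\exp(\rho|X|^2/2\sigma_j^2)$ is finite, Jensen's inequality gives

$$E_j[|X|^2\mid G]\le\frac{2\sigma_j^2}{\rho}\big(C-\log P_j(G)\big)\le\rho|\mu|^2+C(1+|\mu|).$$

This is at most $V-1$ once $V$ exceeds a suitable $V^*$. The drift $E[(|X|^2-V)1_G]$ of $V$ is then at most $-P(G)$.

Consequently $F_t=1+(V_t-V^*)_+^2$ has conditional mean at most $(1+Ca_t^2)F_{t-1}$, and it is almost surely bounded by the supermartingale theorem. Along a bounded path, $P(G)$ is bounded below by Lemma 1. Lemma 3 completes the proof. ■

## APPENDIX B: PROOF OF THEOREM 2

Let $z^*=(\mu^*,S^*)$ be a regular equilibrium that is not aimed. We find a ball about $z^*$ such that, almost surely, $z_t$ does not converge to a point of its interior. Countably many such interiors cover all these equilibria, so the theorem follows.

*Step 1. There is a matrix $J$ with a positive eigenvalue such that, for every $\eta>0$, in suitable linear coordinates centered at $z^*$, we have $h(z)=Jz+g(z)$ with $g$ $\eta$-Lipschitz near 0.*

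Let $H(z,k)$ be (5) with $K$ replaced by $\{v'Qv\ge0\}$, where $Q=kI-S^{-1}$. Thus $h(z)=H(z,\kappa(S)^2)$. The value $Q^*$ at the equilibrium is nonsingular, so nearby $Q=B'Q^*B$ with $B$ invertible and smooth in $Q$. The substitution $v\mapsto Bv$ fixes the domain of integration, and hence $H$ is smooth. Let $J_0=\partial_zH$ and $H_k=\partial_kH$ at the equilibrium.

By Theorem 1, $e=u_l$ with $\gamma=s_1-s_l>0$, and $\theta_j-\mu^*=y_je$ with $y_1<0<y_2$. Move $\mu^*$ by $mu_1$, and rotate $S^*$ through an angle $\beta$ from $u_1$ toward $e$. This leaves $\kappa$ unchanged. To first order, it changes $S$ by $\gamma\beta(u_1e'+eu_1')$.

In the rotated eigenbasis, only the first coordinate of $\theta_j-\mu$ changes to first order, and it becomes $y_j\beta-m$. The components of $h$ that are even in this coordinate have derivative zero. Lemma 2 evaluates the others. So $J_0$ preserves the plane of these perturbations and acts on it by

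$$\dot m=\sum_jF_j(y_j\beta-m),\qquad \gamma\dot\beta=\sum_jC_jy_j(y_j\beta-m),$$

where $F_j=\epsilon_jf_{j1}>0$ and $C_j=\epsilon_jc_{j1l}>0$. The determinant of this system is

$$\gamma^{-1}(F_1C_2y_2-F_2C_1y_1)(y_1-y_2)<0,$$

so it has a positive eigenvalue.

It remains to handle the nonsmoothness of $\kappa$. Let $E_1,E_N$ be the top and bottom eigenspaces of $S^*$. For a perturbation $z=(m,A)$, let $T(z)$ be the pair of traceless parts of the compressions of $A$ to $E_1$ and $E_N$.

We claim that $J_0$ preserves $\ker T$ and that $H_k\in\ker T$. If $E\in\{E_1,E_N\}$ has dimension at least 2, then $e\perp E$, so $H$ commutes with the action of the orthogonal group $O(E)$. A perturbation has zero traceless part on $E$ exactly when it is the sum of one fixed by $O(E)$ and one negated by $-I_E$. The map $J_0$ preserves both kinds, and $H_k$ is of the first kind. This proves the claim.

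For $S,\tilde S$ near $S^*$, the difference $s_1(S)-s_1(\tilde S)$ lies between the values of the quadratic form $S-\tilde S$ at their top unit eigenvectors. These vectors are within $o(1)$ of $E_1$. The same argument applies to $s_N$. Therefore

$$\kappa(S)^2-\kappa(\tilde S)^2=\ell(z-\tilde z)+O(|T(z-\tilde z)|)+o(|z-\tilde z|),$$

where $\ell$ is a linear combination of the traces of the two compressions.

Use coordinates $(T,y)$ with $y\in\ker T$, and let $J$ be the block diagonal part of $J_0+H_k\ell$. The plane above lies in $\ker T\cap\ker\ell$, so $J$ has a positive eigenvalue. An increment of $h-J$ has $T$-component $o(|z-\tilde z|)$ and $y$-component $O(|T-\tilde T|)+o(|z-\tilde z|)$. Multiplying the coordinate $T$ by a large constant leaves $J$ unchanged and makes the $O$-term as small as desired. Shrinking the neighborhood handles the other terms.

*Step 2. A repelling graph.*

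Choose $\zeta,\nu>0$, a $J$-invariant splitting $E^+\oplus E^-$ with $E^+\ne0$, and an inner product making the splitting orthogonal, such that

$$\langle z^+,Jz^+\rangle\ge(\zeta+\nu)|z^+|^2,\qquad \langle z^-,Jz^-\rangle\le(\zeta-\nu)|z^-|^2.$$

By Step 1, we may take $g$ to be $\nu/4$-Lipschitz on a closed ball $\mathcal U$ of states. Extend $g$ by composing it with the projection onto $\mathcal U$. Let $\Phi_s$ be the flow of the extended field, and let $L$ be a Lipschitz constant of that field.

The solutions that are $O(\exp(\zeta s))$ as $s\to\infty$ are the fixed points of the Lyapunov–Perron equation

$$z(s)=\exp(sJ)z^-(0)+\int_0^s\exp((s-x)J)g^-(z(x))\,dx-\int_s^\infty\exp((s-x)J)g^+(z(x))\,dx.$$

In the norm $\sup_{s\ge0}\exp(-\zeta s)|z(s)|$, each integral is $1/4$-Lipschitz. By the contraction principle, the initial values of these solutions form a forward invariant graph $z^+=\psi(z^-)$, with $\psi$ $1/2$-Lipschitz.

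The function $\varrho(z)=|z^+-\psi(z^-)|$ is 2-Lipschitz. For the difference $d$ of two solutions, the inequalities above give $(|d^+|-|d^-|)^{\textstyle\cdot}\ge\zeta(|d^+|-|d^-|)$ almost everywhere. Comparing $z$ with $(\psi(z^-),z^-)$ yields

$$\varrho(\Phi_sz)\ge\exp(\zeta s)\varrho(z).\tag{B.1}$$

*Step 3. Escape.*

Let $\Pi(n,z)$ be the probability that the process started from $z$ at time $n$ stays in $\mathcal U$ forever. Suppose convergence to an interior point has positive probability. By Lévy's zero-one law and the Markov property, there is then a deterministic sequence $x_n\to x$, with $x$ an interior equilibrium, such that $\Pi(n,x_n)\to1$. We show that this is impossible.

Start from $x_n$ at time $n$. While the process is in $\mathcal U$,

$$z_t=z_{t-1}+a_t\big(h(z_{t-1})+\xi_t\big)+O(a_t^2),$$

where the $\xi_t$ are martingale differences with bounded conditional fourth moments. Set $\xi_t=0$ after the exit from $\mathcal U$.

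Fix $b>0$ with $\exp(2Lb)\le9/8$. Define $n=n_0<n_1<\cdots$ by ending each block as soon as its steps sum to at least $b$. Let $W_k$ be the sum of $a_t\xi_t$ over block $k$, and let $W_k^*$ be the largest norm of its partial sums. Doob's inequality bounds the conditional mean of $W_k^*$, given the past at time $n_k$, by $C\sqrt{a_n}$.

Let $b_k$ be the sum of the steps in block $k$. For large $n$, on the event of staying in $\mathcal U$, Gronwall's inequality gives

$$|z_{n_{k+1}}-\Phi_{b_k}z_{n_k}-W_k|\le W_k^*/8+Ca_n.\tag{B.2}$$

With $\Lambda=\exp(\zeta b)>1$, (B.1) then gives $\varrho(z_{n_{k+1}})\ge\Lambda\varrho(z_{n_k})-3W_k^*-Ca_n$. Since $\varrho$ is bounded on $\mathcal U$, staying forever forces

$$\varrho(z_{n_1})\le Y:=\sum_{k\ge1}\Lambda^{-k}(3W_k^*+Ca_n).\tag{B.3}$$

The conditional mean of $Y$ at time $n_1$ is at most $C_0\sqrt{a_n}$, with $C_0$ independent of $n$.

Fix $R\ge\max(10,4C_0)$ and a unit vector $u\in E^+$. Choose its sign so that $\varrho(\Phi_{b_0}x_n+R\sqrt{a_n}\,u)\ge R\sqrt{a_n}$. Let

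$$\mathcal A_n=\big\{|W_0-R\sqrt{a_n}\,u|<\sqrt{a_n},\ \ W_0^*<(R+1)\sqrt{a_n}\big\}.$$

If $\mathcal A_n$ occurs and the process stays in $\mathcal U$, then (B.2) gives $\varrho(z_{n_1})\ge R\sqrt{a_n}/2\ge2C_0\sqrt{a_n}$ for large $n$. By (B.3) and Markov's inequality,

$$1-\Pi(n,x_n)\ge P(\mathcal A_n)/2.$$

During the first block the process stays within $o(1)$ of $x$ in probability, by the same Gronwall estimate. So the conditional covariance of $\xi_t$ tends to the second moment matrix $\Gamma$ of $(v,vv'-S)1_K(v)$ at $x$. This matrix is positive definite, because a nonzero polynomial cannot vanish on an open set.

Use $\sum a_t^2/a_n$ as the clock. Its total over the first block has a positive limit. By the martingale functional central limit theorem [11, Theorem 7.1.4], the partial sums of $a_t\xi_t/\sqrt{a_n}$ converge to Brownian motion with covariance $\Gamma$. With positive probability that motion stays within $1/2$ of the straight path to $Ru$, and likewise for $-Ru$. Hence $\liminf P(\mathcal A_n)>0$, a contradiction. ■

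## APPENDIX C: PROOF OF THEOREM 3

Take $\theta_1=0$ and $\alpha\ge1/2$. By Lemma 4 we may work on a fixed bounded set, with constants independent of $\alpha$. By Lemma 1, the rejected directions occupy at most a fraction $\eta$ of the sphere, where $\eta\to0$ as $\alpha\to1$. In polar coordinates about $\mu$, a function bounded by $C\exp(-c|x|^2)$ therefore has integral $O(\eta)$ over $G^c$.

Put $\varphi(x)=(x,xx')$, $\vartheta=(\mu,M)$ and $\bar\vartheta=E\varphi(X)$. The drift of $\vartheta$ is

$$E[(\varphi(X)-\vartheta)1_G]=\bar\vartheta-\vartheta+O(\eta).$$

Lemma 3, applied to $|\vartheta-\bar\vartheta|^2$, gives $\limsup|\vartheta_t-\bar\vartheta|\le C\eta$. The covariance of the mixture is

$$(\epsilon_1\sigma_1^2+\epsilon_2\sigma_2^2)I+\epsilon_1\epsilon_2\Delta\Delta'.$$

For small $\eta$, then, $S_t$ eventually stays in a compact set on which the top unit eigenvector $u$ is a smooth function of $S$ and is close to $e$.

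Let $R_u=2uu'-I$. The density $p$ is invariant under $R_e$. Define the odd part of $\vartheta$ by

$$\vartheta^o=\tfrac12(\mu-R_e\mu,\ M-R_eMR_e).$$

The function $F=\varphi^op$ satisfies $F(R_ex)=-F(x)$. So the drift of $\vartheta^o$ is $-P(G)\vartheta^o-\int_{G^c}F$.

Since $R_eu$ is the top eigenvector of $R_eSR_e$, we have $|u-e|\le|u-R_eu|\le C|\vartheta^o|$. The isometry $\iota(x)=\mu+R_u(x-\mu)$ preserves $G$, and $|\iota(x)-R_ex|\le C(1+|x|)|\vartheta^o|$. Since $\nabla F$ has Gaussian decay and $|\vartheta^o|$ is small,

$$\Big|\int_{G^c}F\Big|=\frac12\Big|\int_{G^c}\big(F(\iota(x))-F(R_ex)\big)\,dx\Big|\le C\eta|\vartheta^o|.$$

For small $\eta$ the drift of $|\vartheta^o|^2$ is thus at most $-|\vartheta^o|^2$. By Lemma 3, $\vartheta_t^o\to0$. Hence the principal axis tends to that of $e$, and $\mu_t-\tau_t\Delta\to0$, where $\tau_t=e'\mu_t/D$.

Eventually $\tau_t\in[0,1]$, and by Lemma 2 its drift is $\Psi_{S_t}(\tau_t)+o(1)$. The function $\Psi$ is jointly continuous. By (7) and compactness, there is $c>0$ such that $\Psi_{S_t}\ge c$ on $[0,\inf\mathcal I+c]$ and $\Psi_{S_t}\le-c$ on $[\sup\mathcal I-c,1]$. Apply Lemma 3 to $\tau_t$ and to $-\tau_t$. ■

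## APPENDIX D: PROOF OF THEOREM 4

Constants here are independent of $\epsilon$, which is taken small.

*Step 1. The trajectory stays in a compact set of states.*

By Lemmas 2 and 4, the drift of $|\mu-\theta_1|^2$ is eventually at most $-c|\mu-\theta_1|^2+C\epsilon$. So $\limsup|\mu_t-\theta_1|^2\le C\epsilon$.

When $\epsilon=0$ and $\mu=\theta_1$, polar coordinates give $P(G)=2\omega/\pi$ and, in the eigenbasis,

$$E[vv'1_K]=\operatorname{diag}(A_+,A_-),\qquad A_\pm=\sigma_1^2(2\omega\pm\sin2\omega)/\pi.\tag{D.1}$$

Let $\gamma=s_1-s_2$. Evaluating (2) in the eigenbasis of $S_{t-1}$ gives

$$\gamma_t\ge\gamma_{t-1}+a_tI_t\big((1-a_t)(v_{t1}^2-v_{t2}^2)-\gamma_{t-1}\big).$$

By (4) and (D.1), the drift on the right is eventually at least $c-C\sqrt\epsilon-\gamma_{t-1}$. Lemma 3 gives $\liminf\gamma_t\ge c$.

By Lemma 1, $E[vv'1_K]\ge cI$. So the drift of $\det S$ is at least $c\operatorname{tr}S-2\det S$, and $\liminf\det S_t\ge c$.

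The limit set $\mathcal L$ of $z_t$ therefore lies in a fixed compact set of states, within $C\sqrt\epsilon$ of $\{\mu=\theta_1\}$. There $h$ is smooth, as in Appendix B, and it is affine in $\epsilon$. By the limit set theorem [12, Proposition 4.1 and Theorem 5.7], $\mathcal L$ is almost surely invariant and internally chain transitive for the flow of $h$.

*Step 2. The flow for $\epsilon=0$.*

On $\{\mu=\theta_1\}$ the mean and the eigenvectors stay fixed, and

$$\frac{d}{dt}(s_1+s_2)=\frac{2\omega}{\pi}(2\sigma_1^2-s_1-s_2),\qquad \frac{d}{dt}r^2=\frac{A_+}{s_1}\Big(\frac{A_-}{A_+}-r^2\Big).$$

By (4), $0\le d\log\tan\omega/d\log r\le1/2$. Also $A_+$ increases with $\omega$, and

$$\frac{d\log A_-}{d\log\tan\omega}=\frac{\sin^3\omega\cos\omega}{\int_0^\omega\sin^2x\,dx}\le3.$$

So $\log(A_-/A_+)-2\log r$ has derivative at most $-1/2$ with respect to $\log r$. It is positive near $r=0$ and negative at $r=1$. It therefore has a unique zero $r_0$, and this zero is simple.

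All these solutions converge to the circle of equilibria

$$\mathcal C=\{\mu=\theta_1,\ s_1+s_2=2\sigma_1^2,\ r=r_0\}.$$

The circle is parametrized by the angle $\beta$, modulo $\pi$, from $e$ to $u_1$. The linearization transverse to $\mathcal C$ is block triangular. Its eigenvalues are $-f_1,-f_2$ for the mean, and two negative numbers from the equations above. Thus $\mathcal C$ is normally hyperbolic and attracting.

*Step 3. Small $\epsilon>0$.*

By the persistence theorem [13], $\mathcal C$ has a neighborhood $\mathcal W$ with the following property. Every sufficiently $C^1$-close field has an invariant circle $C^1$-close to $\mathcal C$, and this circle contains every invariant subset of $\mathcal W$. Call it $\mathcal C_\epsilon$. It is again parametrized by $\beta$.

By Steps 1 and 2, compactness, and continuous dependence on $\epsilon$, the flow carries $\mathcal L$ into $\mathcal W$ in a fixed time. Since $\mathcal L$ is invariant, $\mathcal L\subset\mathcal C_\epsilon$.

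Reflection in the line through $\theta_1$ and $\theta_2$ commutes with the flow and so preserves $\mathcal C_\epsilon$. The induced velocity $\dot\beta$ is therefore odd and $\pi$-periodic, and it vanishes at $0$ and $\pi/2$. By Theorem 1(i) it vanishes nowhere else. On both arcs the flow thus runs from the same equilibrium to the other one, so $\mathcal L$ is one of these two points. Theorem 2 excludes $\beta=\pi/2$.

As $\epsilon\to0$, the remaining equilibrium tends to a point of $\mathcal C$. The equation $\Psi_S(\tau_\epsilon)=0$ then gives $\tau_\epsilon/\epsilon\to w_0(D/\sigma_2)/w_0(0)$. Finally, $\chi_3^2(0)$ is the size-biased version of $Z_1^2$. Hence $w_0(0)=E[Z_1^21_K(Z)]=A_+/\sigma_1^2$, which proves (8). ■
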